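# A Short Proof for Approximate Covering and Minimum Enclosing Balls in Hyperbolic Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nielsen and Hadjeres showed that the smallest ball enclosing $n$ points of $d$-dimensional hyperbolic space can be approximated within a factor $1+\epsilon$ in a number of iterations depending only on $\epsilon$. We prove this directly from the distance formula, using one algebraic identity and one induction. The proof needs no geodesics, triangle comparison or search over the radius. It gives $\lceil 4/\epsilon\rceil$ iterations and $O(\frac{dn}{\epsilon})$ time, which implies their $O(\frac{dn}{\epsilon^2})$ bound.

## 1 Introduction and prior work

Let $P=\{p_1,\dots,p_n\}$ be a set of points in a metric space $(X,\rho)$. A ball centered at $x$ covers $P$ when its radius is at least $\rho(x,P):=\max_{p\in P}\rho(x,p)$. The minimum enclosing ball problem asks for a center that attains, or nearly attains, $R^*:=\inf_x\rho(x,P)$. In euclidean space, a good center is found by repeatedly moving towards a farthest point [2], or towards an uncovered point when a radius is prescribed [11, 13]. Arnaudon and Nielsen [1] extended the first method to Riemannian manifolds.

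For hyperbolic space, Nielsen and Hadjeres [9] state a $(1+\epsilon)$-approximation in $O(dn/\epsilon^2)$ time. Their precise results are the following.

- Given $r>R^*$, a covering ball of radius $(1+\epsilon)r$ is found in fewer than $4/\epsilon^2$ updates, each using an arbitrary uncovered point [9, Prop. 1].
- Without a given radius, a dichotomic search reaches radius $(1+\epsilon+\epsilon^2/4)R^*$ in $O(\epsilon^{-2}\log(1/\epsilon))$ updates [9, Prop. 3].

Later work treats general spaces of nonpositive curvature. Subgradient methods need $O(1/\epsilon^2)$ iterations in Hadamard spaces [8] and $O(1/\epsilon)$ on Hadamard manifolds [4]. The simplest analysis we know is that of Goodwin and Lewis [7], who obtain $O(1/\epsilon)$ in every Hadamard space. To apply it here, one must first know that hyperbolic space satisfies the CAT(0) comparison inequality, and be able to cut its geodesics in a given ratio.

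We prove both guarantees of [9] with at most $\lceil4/\epsilon\rceil$ updates. In place of geodesic steps, we keep an ordinary running average of the selected points in the hyperboloid model, *without normalizing it*. The Lorentzian length of this average never exceeds $\cosh R^*$, while the arithmetic–geometric mean inequality forces it to grow as long as distant points are selected.

Several ingredients are borrowed. The hyperboloid model is classical [12], and the mass and center of an average are those of Galperin [6]. The update is a Frank–Wolfe step [5], with the mass taking the role that the variance has in the euclidean analyses of Clarkson [3] and Yıldırım [14]. Bounding a running sum from both sides goes back to Novikoff's perceptron proof [10]. The rate $O(1/\epsilon)$ is already in [4, 7]. What is new, to our knowledge, is the argument of Lemma 2.

Section 2 establishes the identity, and Section 3 gives the induction and the two algorithms, which completes the proof. Section 4 recovers two further statements of [9] and compares the proofs.

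## 2 Centers of mass in the hyperbolic Poincaré ball model

We write $\operatorname{ch}$ for $\cosh$. On the ball $\mathbb B^d=\{x\in\mathbb R^d:\|x\|<1\}$, the hyperbolic distance $\rho$ is defined by

$$\operatorname{ch}\rho(p,q)=1+\frac{2\|p-q\|^2}{(1-\|p\|^2)(1-\|q\|^2)}.$$

Equip $\mathbb R\times\mathbb R^d$ with the bilinear form $[(h,v),(h',v')]:=hh'-\langle v,v'\rangle$, and *lift* each $p\in\mathbb B^d$ to

$$\hat p:=\frac{(1+\|p\|^2,\ 2p)}{1-\|p\|^2}.$$

Since $(1+\|p\|^2)(1+\|q\|^2)-4\langle p,q\rangle=(1-\|p\|^2)(1-\|q\|^2)+2\|p-q\|^2$, the definition of $\rho$ reads

$$[\hat p,\hat q]=\operatorname{ch}\rho(p,q).\tag{1}$$

The convex cone $\mathcal C=\{(h,v):h>\|v\|\}$ contains all lifts, and hence their convex combinations.

**Definition 1.** *The mass and the center of $y=(h,v)\in\mathcal C$ are*

$$m(y):=\sqrt{[y,y]},\qquad c(y):=\frac{v}{h+m(y)}.$$

**Lemma 1.** *For $y\in\mathcal C$, the center $c(y)$ lies in $\mathbb B^d$, and every $x\in\mathbb B^d$ satisfies*

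$$[y,\hat x]=m(y)\operatorname{ch}\rho(c(y),x).\tag{2}$$

*Proof.* Write $m=m(y)$ and $c=c(y)$. From $\|v\|^2=h^2-m^2$ we get $\|c\|^2=\frac{h-m}{h+m}<1$. Substituting in the definition of the lift gives $\hat c=y/m$, so (2) follows from (1). ∎

## 3 Approximation algorithms: Covering Balls and Minimum Enclosing Balls

From now on $P\subset\mathbb B^d$ and $0<\epsilon\le1$. For larger $\epsilon$ no update is needed, because $\rho(p_1,P)\le2R^*$ by the triangle inequality. Running times count operations on real numbers.

Both algorithms select points $q_0,q_1,\ldots\in P$ and form the averages

$$y_0:=\hat p_1,\qquad y_{t+1}:=(1-\lambda_t)\,y_t+\lambda_t\,\hat q_t,\qquad\lambda_t:=\frac{2}{t+4}.\tag{3}$$

We abbreviate $m_t:=m(y_t)$ and $c_t:=c(y_t)$.

**Lemma 2.** *For every choice of the points $q_t\in P$ and every $T\ge1$,*

$$s:=\min_{0\le t<T}\rho(c_t,q_t)\le\Big(1+\frac4T\Big)R^*.$$

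*Proof.* Let $K:=\operatorname{ch}s\ge 1$. We show by induction that $m_t\ge K^{1-2\lambda_t}$ for $0\le t\le T$. At $t=0$ both sides equal $1$. Assume the claim for some $t<T$, and write $\lambda=\lambda_t$. Expanding $[y_{t+1},y_{t+1}]$ with (2) gives

$$\begin{aligned}
m_{t+1}^2&=(1-\lambda)^2m_t^2+2\lambda(1-\lambda)\,m_t\operatorname{ch}\rho(c_t,q_t)+\lambda^2\\
&\ge(1-\lambda)^2K^{2-4\lambda}+2\lambda(1-\lambda)K^{2-2\lambda}+\lambda^2K^0\\
&\ge K^{(1-\lambda)^2(2-4\lambda)+4\lambda(1-\lambda)^2}=K^{2(1-\lambda)^2}.
\end{aligned}$$

The last inequality is the arithmetic–geometric mean inequality with weights $(1-\lambda)^2$, $2\lambda(1-\lambda)$, $\lambda^2$. Since $2(\lambda_t-\lambda_{t+1})=\lambda_t\lambda_{t+1}\le\lambda_t^2$, we have $(1-\lambda_t)^2\ge1-2\lambda_{t+1}$, and the claim follows for $t+1$.

Now put $\theta:=1-2\lambda_T=\frac{T}{T+4}$. For every $x\in\mathbb B^d$,

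$$\operatorname{ch}(\theta s)\le(\operatorname{ch}s)^\theta\le m_T\le[y_T,\hat x]\le\operatorname{ch}\rho(x,P).\tag{4}$$

The first inequality is the concavity of $u\mapsto u^\theta$, applied at $e^s$ and $e^{-s}$. The second is the claim, and the third follows from (2). The fourth follows from (1), because $y_T$ is a convex combination of lifts of points of $P$. Thus $\theta s\le\rho(x,P)$ for all $x$, that is, $\theta s\le R^*$. ∎

### 3.1 A $(1+\epsilon)$-approximation for a prescribed radius

Suppose that a radius $r>0$ with $r\ge R^*$ is given. Any uncovered point may be selected.

**Algorithm 1** Covering $P$ by a ball of radius $(1+\epsilon)r$

```
1: y_0 := lift of p_1;  t := 0
2: while some q ∈ P has ρ(c_t, q) > (1+ε)r do
3:     q_t := any such point
4:     compute y_{t+1} by (3);  t := t+1
5: end while
6: return c_t
```

**Proposition 1.** *Algorithm 1 returns a point $c$ with $\rho(c,P)\le(1+\epsilon)r$ after fewer than $4/\epsilon$ updates, and in particular fewer than $4/\epsilon^2$.*

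*Proof.* If $T\ge1$ updates have been made, Lemma 2 gives $(1+\epsilon)r<s\le(1+4/T)r$, so $T<4/\epsilon$. The bound on $\rho(c,P)$ is the exit condition of the loop. ∎

### 3.2 A $(1+\epsilon)$-approximation of the minimum enclosing ball

The update (3) does not involve a radius, so none has to be guessed.

**Algorithm 2** Covering $P$ by a ball of radius $(1+\epsilon)R^*$

```
1: y_0 := lift of p_1;  T := ⌈4/ε⌉
2: for t = 0, ..., T−1 do
3:     q_t := a point of P farthest from c_t
4:     compute y_{t+1} by (3)
5: end for
6: return a point c_t, 0 ≤ t < T, for which ρ(c_t, q_t) is smallest
```

**Proposition 2.** *In every dimension $d$, Algorithm 2 returns a point $c$ with $\rho(c,P)\le(1+\epsilon)R^*$, using $\lceil4/\epsilon\rceil$ iterations and $O(dn/\epsilon)$ time.*

*Proof.* Here $\rho(c_t,q_t)=\rho(c_t,P)$, so Lemma 2 gives $\rho(c,P)=s\le(1+\epsilon)R^*$. Distances can be compared through their hyperbolic cosines (1). An iteration therefore takes $O(dn)$ arithmetic operations and comparisons, and one square root. ∎

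## 4 Complements and discussion

### 4.1 Distance to the exact center and geodesic updates

The two statements below are not needed for Propositions 1 and 2. They show that the same identities also give the center estimate of [9] and the bound for the particular update used there.

The continuous function $\rho(\cdot,P)$ tends to infinity at $\partial\mathbb B^d$, so it has a minimizer $c^*$. The next inequality gives [9, Prop. 2] when $\rho(x,P)\le(1+\epsilon)r$. It also shows that $c^*$ is unique.

**Proposition 3.** *Every $x\in\mathbb B^d$ satisfies $\operatorname{ch}R^*\cdot\operatorname{ch}\rho(c^*,x)\le\operatorname{ch}\rho(x,P)$.*

*Proof.* Let $y$ have maximal mass in the convex hull of the lifts of $P$, which is compact. When farthest points are selected in (3), we have $s\ge R^*$, so (4) gives $m(y)\ge\operatorname{ch}\frac{TR^*}{T+4}$ for every $T$. Hence $m(y)\ge\operatorname{ch}R^*$. By (2) and (1),

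$$\operatorname{ch}R^*\cdot\operatorname{ch}\rho(c(y),x)\le[y,\hat x]\le\operatorname{ch}\rho(x,P).$$

Taking $x=c^*$ shows that $c(y)=c^*$. ∎

The fixed-radius algorithm of [9] starts at $c=p_1$. While some $q\in P$ has $\rho(c,q)>(1+\epsilon)r$, it replaces $c$ by the point $c'$ of the geodesic segment from $c$ to $q$ with $\rho(c',q)=r$.

**Proposition 4.** *For $r>0$ with $r\ge R^*$, this procedure makes fewer than $1/\epsilon^2$ updates.*

*Proof.* Interior points of a geodesic segment lift to positive linear combinations of the lifted endpoints [12, Sect. 3.2], so $\hat c'=a\hat c+b\hat q$ with $a,b>0$. Put $\delta=\rho(c,c')>\epsilon r$, $u=\operatorname{ch}\rho(c,c^*)$ and $u'=\operatorname{ch}\rho(c',c^*)$. Pairing $\hat c'$ with itself and with the lift of $c^*$ gives

$$1=a\operatorname{ch}\delta+b\operatorname{ch}r,\qquad u'\le au+b\operatorname{ch}r\le au+bu'\operatorname{ch}r.$$

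Hence $u'\operatorname{ch}\delta\le u$, which is the inequality that [9] derives from the law of cosines. After $T\ge1$ updates,

$$\operatorname{ch}(\epsilon r)^T<\operatorname{ch}\rho(p_1,c^*)\le\operatorname{ch}r\le\operatorname{ch}(\epsilon r)^{1/\epsilon^2}.$$

For the last step, integrate over $[0,r]$ the inequality $\epsilon\tanh(\epsilon z)\ge\epsilon^2\tanh z$, which holds by concavity of $\tanh$ on $[0,\infty)$. ∎

### 4.2 Comparison with earlier proofs

The proof in [9] computes points on geodesics by hyperbolic translations and applies the law of cosines three times. It also proves a half-space lemma through the exponential map, and maintains the invariants of a dichotomic search.

The proof in [7] starts from the CAT(0) inequality

$$\rho(z,x)^2\le(1-\lambda)\rho(p,x)^2+\lambda\rho(q,x)^2-\lambda(1-\lambda)\rho(p,q)^2,$$

where $z$ lies a fraction $\lambda$ of the way along the geodesic from $p$ to $q$. In their setting this is an axiom, but for the distance of Section 2 it is a comparison theorem that needs its own proof. From it they derive a recurrence for the distance to $c^*$, bound the objective along the iterates by a separate induction, and sum the recurrence with weights. To reach Proposition 2, one then converts their additive bound on the squared radius into a relative bound, and supplies a formula for $z$.

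Here the only geometric input is (2), which is a substitution in the definition of $\rho$. The recurrence for the mass is an exact expansion of a square. No bound on the iterates is needed, and (4) gives the relative error directly. The argument does rely on the linear structure of the hyperboloid model, so it does not replace [7] in general Hadamard spaces.
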